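# On the Morse Theory of Abnormal Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be the space of $C^1$ immersed curves which join two given points of a manifold $M$ and are tangent to a bracket generating distribution of rank $r$. Suppose that every abnormal curve in $\Omega$ is nondegenerate or has infinite index. We prove that $\Omega$ is weakly homotopy equivalent to the product of $S^{r-1}$ and the loop space of $M$, wedged with one summand for each nondegenerate abnormal curve. In corank 1 the summand is a sphere whose dimension is the Morse index. In higher corank it is the suspension of the zero set of the second variation on the unit sphere. For Engel distributions the hypothesis always holds, so the weak homotopy type of $\Omega$ is determined for every Engel manifold and every pair of points.

**Key words:** abnormal extremals, Morse index, second variation, horizontal curves, h-principle, Engel structures

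**AMS Subject Classifications:** 49K15, 58E05, 58A30, 53C17

## 1 Introduction

Let $F$ be a smooth mapping of a Banach manifold into a finite-dimensional manifold. When a functional is minimized on a level set of $F$, the *abnormal extremals* are the critical points of $F$ on that level set. They belong to the constraint and do not depend on the functional.

For a corank 1 abnormal extremal of the Lagrange problem, Agrachev and Sarychev [6] defined a second variation, a Morse index and a nullity. Under the Strong Legendre Condition they computed the last two from the Jacobi curve. They also proved that the extremal is an isolated point of the level set when both vanish.

The Morse index of a geodesic is the dimension of a cell in the loop space. The theorem just quoted says that a nondegenerate abnormal extremal of index 0 is a 0-cell in the space of admissible trajectories. We ask what happens beyond the first conjugate point, and in higher corank, and how the resulting cells fit together.

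The question is sharpest for curves tangent to a bracket generating distribution $D$ of rank $r$ on a manifold $M$. In the uniform or $W^{1,2}$ topology, the horizontal curves from $q^0$ to $q^1$ have the weak homotopy type of the space $P$ of all paths between these points (Sarychev [17], Ge [12], Boarotto and Lerario [8]). For the space $\Omega$ of horizontal immersions with the $C^1$ topology, Smale's theory of regular curves [18] suggests the answer $S^{r-1}\times P$. The rigid curves of Bryant and Hsu [9] show that this is false. The h-principles of del Pino and Presas [11] and of Martínez-Aguinaga and del Pino [15], stated for closed curves, restore the expected answer by deleting the abnormal curves.

We keep the abnormal curves and compute their contribution. If they all have corank 1 and are nondegenerate, then

$$\Omega\;\simeq\;(S^{r-1}\times P)\ \vee\ \bigvee_{\gamma}S^{\operatorname{ind}\gamma},\tag{1.1}$$

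where $\gamma$ runs over the abnormal curves from $q^0$ to $q^1$. Thus the Morse theory of abnormal curves is *perfect*. No cell cancels another, and each curve gives one additional homology class in the degree of its index.

Theorem 6.2 is more general than (1.1). A nondegenerate curve of any corank contributes the suspension of an intersection of quadrics, while curves of infinite index are allowed and contribute nothing. Moreover, each nondegenerate curve splits off its summand whatever the other abnormal curves are. We do not compute the contribution of degenerate curves of finite index. Engel manifolds have no such curves, so for them the answer is unconditional (Theorem 6.3). In higher corank the summands can carry torsion, even when $M=R^n$ (Theorem 6.4).

The closest local result is due to Agrachev and Boarotto [3]. They give a quadratic normal form for the end-point mapping, in an $L_\infty\oplus L_2$ topology. It holds near a corank 1 strictly abnormal curve of a rank 2 distribution, under the Legendre condition and with non-conjugate ends. We also need higher rank, higher corank and, in rank 2, conjugate ends. That certain curves of infinite index do not affect the $W^{1,2}$ energy sublevels was shown by Agrachev, Boarotto and Lerario [4]. An answer shaped like (1.1) appears in Saldanha's theorem on locally convex spherical curves [16], where the spaces are manifolds and the mechanism is different.

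Section 3 treats level sets of smooth mappings. Section 4 applies this to the Lagrange problem of [6]. Sections 5 and 6 deal with distributions.

## 2 Preliminaries

The sign $\simeq$ means weak homotopy equivalence. Homology is singular, with integer coefficients. We write $\Sigma L$ for the unreduced suspension, and form a wedge with $\Sigma L$ at one of its vertices. By convention $S^{-1}=\emptyset$ and $\Sigma\emptyset=S^0$, so a summand $S^0$ is an additional isolated point. Recall that a punctured ball in an infinite-dimensional normed space is weakly contractible.

**Lemma 2.1** *Let $Y=Y_0\cup\bigcup_\alpha N_\alpha$ be a union of open sets. Suppose that the $N_\alpha$ are contractible, the sets $N_\alpha\setminus Y_0$ are pairwise disjoint, and $N_\alpha\cap Y_0\simeq L_\alpha$. Then $Y$ is weakly equivalent to $Y_0$ with a cone attached over each $N_\alpha\cap Y_0$. If some continuous $\kappa:Y\to Y'$ restricts to a weak equivalence on $Y_0$, then $Y\simeq Y'\vee\bigvee_\alpha\Sigma L_\alpha$.* □

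**Proof:** A union of two open sets is weakly equivalent to their homotopy pushout. This gives the first claim for finitely many $\alpha$ by induction, and in general by compactness of spheres and discs. For the second claim replace $Y_0$ by $Y'$. The attaching maps $\kappa|_{N_\alpha\cap Y_0}$ extend over the contractible $N_\alpha$, so they are null-homotopic. □

Let $F:X\to M$ be smooth, with $X$ a Banach manifold and $\dim M=n$. A point $\hat x\in F^{-1}(q^1)$ is *regular* if $F'(\hat x)$ is onto. Otherwise it is *abnormal*, of *corank* $k=\operatorname{codim}\operatorname{Im}F'(\hat x)$.

Choose coordinates in which $\hat x=0$, $q^1=0$ and $F=(F_1,F_2)\in R^{n-k}\times R^k$, with $F_1'(0)$ onto and $F_2'(0)=0$. Put $E=\ker F'(0)$ and fix a finite-dimensional complement $Z$. For small $x\in E$ the equation $F_1(x+\xi)=0$ has a unique small solution $\xi(x)\in Z$. The *reduced mapping* is

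$$\varphi(x)=F_2(x+\xi(x))=Q(x)+O(\|x\|^3),\qquad Q=\tfrac12F_2''(0)|_E .\tag{2.1}$$

Near $\hat x$ the level set is identified with $\varphi^{-1}(0)$, and regular points correspond to regular points. The quadratic mapping $Q:E\to R^k$ is the *second variation*. The nonzero $\lambda\in(R^k)^*$ are the *multipliers*. We say that $\hat x$ has *infinite index* if $\lambda Q$ has infinite negative index for every multiplier.

A continuous quadratic form on a Hilbert space is a *Legendre form* if it is the sum of a coercive form and a weakly continuous one. Its index and nullity are finite. On the $Q$-orthogonal complement of a maximal negative subspace it satisfies

$$Q(x)\ge c\,\operatorname{dist}(x,\ker Q)^2\tag{2.2}$$

for some $c>0$ (see [13]). A maximal negative subspace can be chosen inside any dense subspace.

We shall use two known results.

**Proposition 2.2** ([5, Ch. 20]) *Let $Q:R^N\to R^k$ be quadratic, and let $\lambda Q$ have negative index at least $k$ for every $\lambda\ne0$. Then $Q$ has a regular zero, and hence is surjective.* □

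**Proposition 2.3** ([12, 8]) *For a bracket generating distribution on a connected manifold, the inclusion of the space of horizontal $W^{1,2}$ paths from $q^0$ to $q^1$ into the space $P$ of all continuous paths from $q^0$ to $q^1$ is a weak homotopy equivalence.* □

## 3 Level Sets of Smooth Mappings: Abnormal Case

Throughout this section $\dim E=\infty$.

**Definition 3.1** *An abnormal point $\hat x$ is conical with link $L$ if it has a contractible open neighborhood $N$ in the level set such that $N\setminus\{\hat x\}$ consists of regular points and $N\setminus\{\hat x\}\simeq L$.* □

In corank 1 it is enough to have positivity on a complement of the negative space.

**Theorem 3.1 (Link in Corank 1)** *Let $k=1$, and let $E=E_-\oplus E_+$ be a sum of closed subspaces with $\dim E_-=i<\infty$. Suppose that $Q$ is negative definite on $E_-$ and that $\varphi>0$ on a punctured neighborhood of $0$ in $E_+$. Then $\hat x$ is conical with link $S^{i-1}$.* □

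**Proof:** Near the origin the function $x_-\mapsto\varphi(x_-+x_+)$ is strictly concave and has a nondegenerate maximum, of value $g(x_+)$. The Morse lemma with parameters, applied to the finite-dimensional variable $x_-$, gives coordinates $(y,x_+)$ in which $\varphi=g(x_+)-|y|^2$. We have $g(0)=0$, and $g(x_+)\ge\varphi(x_+)>0$ for small $x_+\neq0$.

For small $\rho$ put $N=\{|y|^2=g(x_+),\ \|x_+\|<\rho\}$. If $i=0$, then $N=\{0\}$. Otherwise the nonzero points of $N$ are

$$(\sqrt{g(x_+)}\,\theta,\ x_+),\qquad \theta\in S^{i-1},\quad 0<\|x_+\|<\rho .$$

They are regular because $y\ne0$. They form the product of $S^{i-1}$ and a punctured infinite-dimensional ball. Scaling $x_+$ to zero with $\theta$ fixed contracts $N$. □

For arbitrary corank we use two norms, as in [6, Theorem 3.2]. Let the model space of $X$ be continuously embedded in a separable Hilbert space, with $\|x\|_H\le\|x\|$. Let $H$ be the closure of $E$ there. Assume that $F_2''(0)$ is continuous in $\|\cdot\|_H$ and that, as $\|x\|\to0$,

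$$F_1(x)-F_1'(0)x=o(1)\|x\|_H,\qquad F_2(x)-\tfrac12F_2''(0)(x,x)=o(1)\|x\|_H^2 .\tag{3.1}$$

The nondegeneracy condition is that there be no multiplier $\lambda$ and no sequence $x_j\in H$ with

$$\|x_j\|_H=1,\qquad Q(x_j)\to0,\qquad \lambda Q(x_j,\cdot)\to0\ \text{ weakly}.\tag{3.2}$$

When it holds we call $Q$ *nondegenerate*, and put

$$L=\{x\in H:\ \|x\|_H=1,\ Q(x)=0\}.\tag{3.3}$$

**Remark.** For $k=1$, nondegeneracy means that one of $\pm Q$ is a Legendre form of nullity zero. Indeed, nondegeneracy excludes a kernel. It also excludes weakly null unit sequences with $Q(x_j)\to0$, so the essential spectrum lies strictly on one side of $0$. Conversely, for a Legendre form of nullity zero a sequence (3.2) would tend weakly to $0$, and then $Q(x_j)\not\to0$. If this Legendre form has index $i$, then $L$ is the product of $S^{i-1}$ and a Hilbert sphere, so $L\simeq S^{i-1}$. For the homology of such zero sets when $k>1$, see [1]. □

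**Theorem 3.2 (Link in Arbitrary Corank)** *If (3.1) holds and $Q$ is nondegenerate, then $\hat x$ is conical with link (3.3).* □

Statements of this kind with a single norm are classical [10]. The isotopy below is of the type used by Kuo [14]. It works with two norms because it moves points in finitely many directions only.

**Proof:** Since $F_1'(0)$ is injective on $Z$, the first estimate in (3.1) gives $\|\xi(x)\|_H=o(1)\|x\|_H$. By the second, the remainder $\mathcal R=\varphi-Q$ satisfies

$$|\mathcal R(x)|=o(1)\|x\|_H^2\quad\text{as }\|x\|\to0 .\tag{3.4}$$

There exist a finite-dimensional $W\subset E$, which we norm by $\|\cdot\|_H$, and $c>0$ such that for all $x\in H$ and all $\lambda$

$$|Q(x)|\le c\|x\|_H^2\ \Longrightarrow\ \|\lambda Q(x,\cdot)|_W\|\ge c|\lambda|\,\|x\|_H .\tag{3.5}$$

Otherwise take increasing subspaces $W_j\subset E$ with union dense in $H$, and unit $x_j,\lambda_j$ violating (3.5) for $W_j$ and $c=1/j$. A subsequence with $\lambda_j\to\lambda$ then satisfies (3.2).

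Fix $\epsilon>0$, small in terms of $c$ and $W$. On a small ball we have $|\mathcal R(x)|\le\epsilon\|x\|_H^2$. Since $\mathcal R''(0)=0$, we may also assume $|\mathcal R''(x)(h,h)|\le\epsilon$ there for unit $h\in W$. Taylor's formula on the segment from $x$ to $x+\|x\|_Hh$ then gives

$$\|\mathcal R'(x)|_W\|\le6\epsilon\|x\|_H\quad\text{for }\|x\|<\rho,$$

with $\rho$ small enough.

Put $\varphi_s=Q+s\mathcal R$ for $0\le s\le1$. The open set $U=\{0<\|x\|<\rho,\ |Q(x)|<c\|x\|_H^2\}$ contains all nonzero zeros of $\varphi_s$ in the ball. On $U$ the operator $A=\varphi_s'(x)|_W$ is onto by (3.5), so these zeros are regular. Its right inverse $A^+=A^*(AA^*)^{-1}$ has norm at most $1/(c\|x\|_H)$.

Consider on $U$ the smooth equation

$$dx/ds=-A^+\mathcal R(x).$$

It keeps $\varphi_s(x(s))$ constant. Its right-hand side lies in $W$ and has norm at most $(\epsilon/c)\|x\|_H$. A solution through a zero $x\neq0$ with $\|x\|<\rho/2$ therefore moves by at most $\|x\|_H/2$ in either norm. It stays in a compact subset of $U\cap(x+W)$, and so exists for all $s\in[0,1]$.

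The forward and backward flows, extended by $0\mapsto0$, are continuous and mutually inverse. They identify $Q^{-1}(0)\cap\{\|x\|<\rho/4\}$ with an open neighborhood $N$ of $0$ in $\varphi^{-1}(0)$. Hence $N$ is contractible, and $N\setminus\{0\}$ is homotopy equivalent to $C_E=\{x\in E\setminus\{0\}:Q(x)=0\}$.

It remains to compare $C_E$ with the punctured cone $C_H\simeq L$ defined in the same way in $H$. Let $x(p)$ be a continuous map of a disc into $C_H$ whose restriction to the boundary is continuous into $C_E$. A partition of unity gives a continuous map $x'(p)$ into $E$, equal to $x(p)$ on the boundary and uniformly as close to $x(p)$ in $H$ as we wish.

Let $A_p=2Q(x(p),\cdot)|_W$, which is onto by (3.5). For $v$ close to $x(p)$ in $H$, the equation $Q(v+A_p^+y)=0$ has a unique small solution $y$. It is continuous in $(p,v)$ and vanishes at $v=x(p)$. Correct the segments from $x(p)$ to $x'(p)$ in this way. We obtain a homotopy in $C_H$, fixed on the boundary, which ends in a map continuous into $C_E$. Thus $C_E\simeq C_H$. □

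The next statement agrees with the contractibility of the infinite-dimensional sphere.

**Proposition 3.3** *Let $S$ be a closed subset of $Y=F^{-1}(q^1)$ consisting of abnormal points of infinite index. Then $Y\setminus S\to Y$ is a weak equivalence.* □

**Proof:** Fix $j$ and $\hat x\in S$. We first find a neighborhood $V$ of $\hat x$ in $Y$ with the following property. Every continuous map $x:K\to V$ of a closed $j$-ball is the initial map of a homotopy $x(p,t)$ in $Y$, $0\le t\le t_0$, which is regular for $t>0$.

The mapping $Q$ is surjective on every subspace of finite codimension. Indeed, by compactness of the sphere of multipliers, such a subspace contains a finite-dimensional one to which Proposition 2.2 applies. So we can choose, one after another, mutually $Q$-orthogonal vectors with prescribed values of $Q$. This yields Euclidean subspaces $W_a^\pm\subset E$, $a=1,\dots,k$, each of dimension $k+j+1$, on whose direct sum

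$$Q(v)=\big(|v_a^+|^2-|v_a^-|^2\big)_{a=1}^k .$$

The non-surjective linear maps $W_a^\pm\to R^k$ form a finite union of submanifolds of codimension at least $j+2$. By transversality, there is a continuous family of surjective maps on $K\times(0,1]$ which at $(p,t)$ is within $t^2$ of $\varphi'(x(p))|_{W_a^\pm}$. Its kernel bundle is trivial, the base being contractible. Hence there are continuous unit vectors $e_a^\pm(p,t)\in W_a^\pm$ with $|\varphi'(x(p))e_a^\pm|\le t^2$.

If $V$ and $t_0$ are small, Taylor's formula shows that

$$\sigma\mapsto t^{-2}\varphi\Big(x(p)+t\sum_a(\sigma_ae_a^++e_a^-)\Big)$$

is $C^1$-close to $(\sigma_a^2-1)_{a=1}^k$ near $(1,\dots,1)$. It has a unique zero there, which is nondegenerate and continuous in $(p,t)$. The corresponding points form the required homotopy.

Now let $x$ map a $j$-disc into $Y$ and its boundary into $Y\setminus S$. Cover $x^{-1}(S)$ by the interiors of finitely many closed balls $K_\nu$ inside the disc, each mapped into such a neighborhood $V_\nu$. On each $K_\nu$ in turn, apply the homotopy up to a time $t(p)$ which is positive inside $K_\nu$ and zero on its boundary. Take these times so small that all inclusions $x(K_\mu)\subset V_\mu$ persist. At each step a point either stays fixed or becomes regular. The final map therefore avoids $S$. □

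## 4 Cells for the Lagrange Problem of Calculus of Variations

Consider the constraints

$$\dot q=f(q,u),\qquad q(0)=q^0,\quad q(T)=q^1,\qquad u\in R^r,\tag{4.1}$$

with smooth $f$ and free final time $T$. Rescale time to $[0,1]$. The end-point mapping $F(T,u)$ of $\dot q=Tf(q,u)$ is smooth on an open subset of $R_+\times L^r_\infty[0,1]$. Let $\mathcal A=F^{-1}(q^1)$ be the space of admissible trajectories.

Let $\hat x=(\hat T,\hat u)$ be a corank 1 abnormal extremal with smooth control, trajectory $\hat q$ and adjoint covector $\psi$. Put $h(t,v)=\langle\psi(t),f(\hat q(t),v)\rangle$, and normalize $Q$ by the multiplier $\psi(1)$. The *Strong Legendre Condition* is $h_{vv}(t,\hat u(t))>0$ on $[0,1]$. Under it $Q$ is a Legendre form for the norm of $R\times L_2^r$.

Rescaling time acts on the second variation by an invertible linear change of variables. So the index and the nullity of $Q$ are those computed in [6, Theorems 5.3 and 5.4].

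**Theorem 4.1 (Cell Theorem)** *Let such an extremal satisfy the Strong Legendre Condition and have index $i$ and nullity $0$. Then it is conical with link $S^{i-1}$, and $\mathcal A$ is weakly equivalent to $\mathcal A\setminus\{\hat x\}$ with one $i$-cell attached.*

*If in addition the Weierstrass condition fails, that is, $h(\tau,v)<h(\tau,\hat u(\tau))$ for some $\tau$ and $v$, then*

$$\mathcal A\simeq(\mathcal A\setminus\{\hat x\})\vee S^i .\qquad\Box$$

**Proof:** By Gronwall's inequality, the remainders of $F$ after its linear and quadratic Taylor terms are $O(\|x\|_H^2)$ and $O(\|x\|\,\|x\|_H^2)$. So (3.1) holds, and with it (3.4).

Choose a maximal negative subspace $E_-\subset E$, and let $E_+$ be its $Q$-orthogonal complement in $E$. By (2.2) and (3.4), $\varphi>0$ on a punctured neighborhood of $0$ in $E_+$. Theorem 3.1 and Lemma 2.1 give the first assertion.

For the second we may assume $i\ge1$ and $\tau<1$. We must contract the link within the regular part of $\mathcal A$.

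Fix a nonzero $e\in E_+$. For $\sigma\in[0,1]$, add the needle variation $\sigma(v-\hat u)\mathbf 1_{[\tau,\tau+\epsilon]}$ to the control. Restrict the resulting end-point mapping to a neighborhood of $0$ in the finite-dimensional space $Z\oplus E_-\oplus Re$. The equation has changed only on a time interval of length $\epsilon$. So this mapping differs from $F$ by $O(\epsilon)$ in $C^3$, uniformly in $\sigma$.

Eliminating $Z$ as in (2.1), we get functions $\varphi_\sigma(x_-,s)$ which are $O(\epsilon)$-close in $C^2$ to $\varphi_0(x_-,s)=\varphi(x_-+se)$. The needle variation formula gives

$$\varphi_1(0,0)=\epsilon\hat T\big(h(\tau,v)-h(\tau,\hat u(\tau))\big)+o(\epsilon).$$

The elimination contributes only $O(\epsilon^2)$ here, because $F_2'(0)=0$.

Choose a small closed ball $B\subset E_-$, then a small $s_0>0$, and then a small $\epsilon$. On $B\times[0,s_0]$ each $\varphi_\sigma$ is then strictly concave in $x_-$ and negative for $x_-\in\partial B$. The function $g_\sigma(s)=\max_B\varphi_\sigma(\cdot,s)$ is strictly convex, with $g_\sigma(s_0)>0$. Also $g_1(0)=\varphi_1(0,0)+O(\epsilon^2)<0$. Hence $g_1$ has exactly one zero $s_*\in(0,s_0)$, and $g_1'(s_*)>0$.

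When $g_\sigma(s)\ge0$, each ray from the maximum point meets $\{\varphi_\sigma(\cdot,s)=0\}$ exactly once. These sets thus form a continuous family of $(i-1)$-spheres, collapsing to a point when $g_\sigma(s)=0$. By the proof of Theorem 3.1, the sphere with $(\sigma,s)=(0,s_0)$ includes into the link by a weak equivalence.

Move $\sigma$ from $0$ to $1$, and then $s$ from $s_0$ to $s_*$. This contracts the sphere, continuously in $L_\infty$. All points met are regular: the derivative in $x_-$ is nonzero except at the last point, where the derivative in $s$ equals $g_1'(s_*)$. □

The case $i=0$ is the isolatedness theorem of [6]. For $i\geq 1$ the splitting can fail without the additional hypothesis. For example, for $\dot x=1,\ \dot y=u,\ \dot z=u^2-y^2$ and end-points on the $x$-axis, $\mathcal A$ is a cone and hence contractible. For bracket generating distributions we shall see that the splitting needs no additional hypothesis.

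## 5 Second Variation along Abnormal Curves of a Distribution

From now on $M$ is connected, and $D\subset TM$ is a smooth bracket generating distribution of rank $r$, with $2\le r<n$. Let $\Omega$ be the space of $C^1$ immersions $[0,1]\to M$ tangent to $D$ and going from $q^0$ to $q^1$, with the $C^1$ topology. We allow $q^0=q^1$.

Choose a complete Riemannian metric on $M$, a metric connection on $D$, and an orthonormal frame of $D_{q^0}$. The *control* $u$ of a horizontal curve issuing from $q^0$ is its velocity written in the parallel frame. The curve is recovered from $u$ by a system on the frame bundle which is linear in $u$. In this way horizontal $W^{1,2}$ paths correspond homeomorphically to $L_2^r[0,1]$, and horizontal $C^1$ immersions to

$$\mathcal C=C([0,1],R^r\setminus\{0\}).$$

The end-point mapping $F$ is smooth on both spaces, and $\Omega$ is its level set in $\mathcal C$. This defines regular and abnormal curves, corank and infinite index. We write $\Omega_{\rm reg}$ for the open set of regular curves.

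Multipliers correspond to abnormal lifts of the curve to $T^*M$ (see [2]). Consequently regularity does not depend on the parametrization, and a curve with a regular subarc is regular.

Let $\mathcal G$ be the group of increasing $C^1$ diffeomorphisms of $[0,1]$. It is convex, hence contractible. Its orbits $[\gamma]$ are closed in $\Omega$, being the fibres of the continuous operation of reparametrizing by constant speed. Abnormal curves are counted up to the action of $\mathcal G$.

Let $\gamma\in\Omega$ be smooth. Pull $D$ back by an immersed tubular neighborhood with coordinates $(t,w,z)\in R\times R^{r-1}\times R^{n-r}$, chosen so that $\gamma(t)=(t,0,0)$ and $D$ is given by

$$dz=a(t,w,z)\,dt+b(t,w,z)\,dw .\tag{5.1}$$

We may replace the coordinate $z$ by its value at $t=0,\ w=0$, transported horizontally first along the $t$-axis and then along rays in $w$. Then

$$a(t,0,z)=0,\qquad b(t,w,z)w=0.$$

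It follows that $b(t,w,z)w'=B(t,z)(w,w')+O(|w|^2|w'|)$, with $B$ skew symmetric.

Let $C_0^1$ be the space of $C^1$ functions $w:[0,1]\to R^{r-1}$ vanishing at both ends. For small $w\in C_0^1$, solve $\dot z=a+b\dot w$, $z(0)=0$, and put $G(w)=z(1)$. The above change of $z$ only composes $G$ with a diffeomorphism.

Let $\gamma_w$ be the resulting curve in $M$. Lifts to the tubular neighborhood which start at the origin are unique, and a curve $C^1$-close to a graph over the $t$-axis is again a graph. Therefore

$$G^{-1}(0)\times\mathcal G\to\Omega,\qquad (w,s)\mapsto\gamma_w\circ s,\tag{5.2}$$

is a homeomorphism onto an open set.

The corank of $\gamma_w$ equals that of $G'(w)$. Indeed, a variation $\delta c$ with fixed ends of the projection $c=(t,w)$ changes $z(1)$ by $\int_0^1K_t(\dot c,\delta c)\,dt$, where the transported curvature $K_t$ is skew symmetric. So variations of $w$ alone give the whole image. At $w=0$, reparametrizations add only a kernel to the second variation. Indices can thus be computed from the second variation $Q$ of $G$, defined on $E=\ker G'(0)\subset C_0^1$.

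Below, derivatives of $a$ are taken at $(t,0,0)$, and $z_1(t)=\int_0^ta_ww\,d\tau$. We have $G'(0)w=z_1(1)$, so the multipliers are the $\lambda$ with $\lambda a_w\equiv0$.

Two conditions from [7] take a simple form in these coordinates.

- The *Goh Condition*, that the abnormal lift annihilates $D^2=D+[D,D]$, reads $\lambda B(t,0)\equiv0$. For $r=2$ we have $b=0$, and it is automatic.
- The *Strong Generalized Legendre Condition* reads $\lambda a_{ww}>0$ on $[0,1]$. For $r=2$ it means, up to the sign of $\lambda$, that the lift nowhere annihilates $D^3=D^2+[D,D^2]$.

**Lemma 5.1** *If all multipliers of $\gamma$ satisfy the Goh Condition, then $G$ satisfies (3.1) for the norms of $C^1$ and $L_2$, and*

$$\lambda Q(w)=\int_0^1\Big(\tfrac12\lambda a_{ww}(w,w)+\lambda a_{wz}(w,z_1)\Big)dt .\qquad\Box\tag{5.3}$$

**Proof:** Let $\rho=\|w\|_{C^1}$ be small. From $|\dot z|\le C|w|$ we get $\|z\|_\infty\le C\|w\|_2$. Next,

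$$|\dot z-a_ww|\le C|w|\,(|w|+|z|+|\dot w|),$$

so $\|z-z_1\|_\infty\le C\rho\|w\|_2$. This is the first estimate in (3.1).

Since $\lambda a_w=0$ and $\lambda B(t,0)=0$,

$$\lambda\dot z=\tfrac12\lambda a_{ww}(w,w)+\lambda a_{wz}(w,z)+O\big(|w|(|w|+|z|)(|w|+|z|+|\dot w|)\big).$$

Integrate, and replace $z$ by $z_1$. Then $\lambda G(w)$ equals the $L_2$-continuous form (5.3) up to $O(\rho\|w\|_2^2)$. □

Under the Strong Generalized Legendre Condition, (5.3) is a Legendre form on $H=\{w\in L_2:z_1(1)=0\}$.

**Definition 5.1** *An abnormal curve is nondegenerate if it has a smooth parametrization and, in some coordinates as above, one of the following holds.*

*(i) All its multipliers satisfy the Goh Condition, and $Q$ is nondegenerate on $H$. Its link $L_\gamma$ is then the set (3.3).*

*(ii) The rank is $2$, the corank is $1$, the Strong Generalized Legendre Condition holds, and $Q$ has no kernel in $E$. Its link is then $L_\gamma=S^{i-1}$, where $i$ is the index of $Q$.* □

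In corank 1, case (i) includes every curve of nullity zero on $H$ which satisfies the Goh and Strong Generalized Legendre Conditions. For any nondegenerate curve of corank 1 we have $L_\gamma\simeq S^{\operatorname{ind}\gamma-1}$, where the *Morse index* $\operatorname{ind}\gamma$ is the finite one of the indices of $\pm Q$.

Case (ii) allows conjugate ends. There $Q$ may have a kernel in $H$, provided that no nonzero element of this kernel vanishes at both ends.

**Theorem 5.2 (Link of an Abnormal Curve)** *If $\gamma$ is nondegenerate, then $[\gamma]$ has a contractible open neighborhood $N_\gamma$ in $\Omega$ such that $N_\gamma\setminus[\gamma]\subset\Omega_{\rm reg}$ and $N_\gamma\setminus[\gamma]\simeq L_\gamma$.* □

**Proof:** By (5.2) it suffices to show that $0$ is a conical point of $G^{-1}(0)$ with link $L_\gamma$. In case (i) this follows from Lemma 5.1 and Theorem 3.2.

In case (ii) we have $b=0$, so $G$ is smooth in the uniform norm. Hence

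$$\varphi(x)=Q(x)+O(\|x\|_\infty^3).\tag{5.4}$$

Let $\mathcal K$ be the finite-dimensional kernel of $Q$ in $H$. By (5.3), each $w\in\mathcal K$ satisfies, for some absolutely continuous covector $p$,

$$\lambda a_{ww}w+\lambda a_{wz}z_1+pa_w=0,\qquad\dot z_1=a_ww,\qquad\dot p=-\lambda a_{wz}w .$$

As $\lambda a_{ww}>0$, the function $w$ is smooth. By hypothesis $\mathcal K\cap E=0$, so $|w(0)|+|w(1)|$ is a norm on $\mathcal K$.

Split $E=E_-\oplus E_+$ as in the proof of Theorem 4.1. Write $x\in E_+$ as $x=w+e$, where $w$ is the $L_2$-orthogonal projection of $x$ on $\mathcal K$. Then $\|e\|_{C^1}\le C\|x\|_{C^1}$, and $Q(x)\ge c\|e\|_2^2$ by (2.2). Since $w=-e$ at both ends, $\|x\|_\infty\le C\|e\|_\infty$.

If $e\ne0$, then $|e|\ge\|e\|_\infty/2$ on an interval of length $\|e\|_\infty/(2\|e\|_{C^1})$. Thus $\|e\|_\infty^3\le8\|e\|_{C^1}\|e\|_2^2$. Combining these inequalities, we find

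$$\|x\|_\infty^3\le C\|x\|_{C^1}\,Q(x),\qquad x\in E_+ .$$

With (5.4) this gives $\varphi(x)\ge Q(x)/2>0$ for all nonzero $x\in E_+$ that are small in $C^1$. Theorem 3.1 applies. □

## 6 Splitting Theorem for Abnormal Curves

Define

$$\kappa:\Omega\to S^{r-1}\times P,\qquad\kappa(\gamma)=\big(u(0)/|u(0)|,\ \gamma\big).$$

We first identify the regular part of $\Omega$. The analogue of the next statement for closed curves and distributions of constant growth is [15, Theorem 1.2], and its Engel case is in [11]. We derive the version needed here from Proposition 2.3.

**Proposition 6.1** *The restriction of $\kappa$ to $\Omega_{\rm reg}$ is a weak homotopy equivalence.* □

**Proof:** Let $\Lambda$ be the level set $F^{-1}(q^1)$ in $L_2^r$, and $\Lambda_{\rm reg}$ its regular part.

*Step 1: the inclusion $\Lambda_{\rm reg}\to\Lambda$ is a homotopy equivalence.* Since $D$ is bracket generating, some control $c\in L_2^r$ is a regular point of $F$ (see [2]). For $s\in[0,1]$ replace $u\in\Lambda$ by the control which equals

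- $3c(3t)$ on $[0,s/3]$,
- $-3c(2s-3t)$ on $[s/3,2s/3]$,
- $u$, linearly reparametrized, on $[2s/3,1]$.

The inserted piece returns to the initial frame, so this is a homotopy of $\Lambda$ starting at the identity. It preserves $\Lambda_{\rm reg}$, and at $s=1$ it maps $\Lambda$ into $\Lambda_{\rm reg}$.

By Proposition 2.3 it remains to show that $\Omega_{\rm reg}\to S^{r-1}\times\Lambda_{\rm reg}$ is a weak equivalence. Let $K$ be a $j$-cube. Let $p\mapsto(e_p,u_p)$ be a continuous map $K\to S^{r-1}\times\Lambda_{\rm reg}$ whose restriction to $\partial K$ comes from a continuous map into $\Omega_{\rm reg}$. We deform it, relative to $\partial K$, to a map which comes from $\Omega_{\rm reg}$ on all of $K$.

*Step 2: approximation.* We construct a continuous $v:K\to\mathcal C$ which has initial directions $e_p$, equals $u$ on $\partial K$, and is uniformly as close to $u$ in $L_2$ as we wish.

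The initial direction map $\mathcal C\to S^{r-1}$ is a fibration with contractible fibres. So there is a continuous $\bar v:K\to\mathcal C$ with the first two properties. Given $\epsilon>0$, the open set $O_0=\{p:\|\bar v_p-u_p\|_2<\epsilon\}$ contains $\partial K$.

Since $r\ge2$, the set $\mathcal C$ is dense in $L_2^r$. Cover $K\setminus O_0$, with multiplicity at most $2^j$, by small open cubes $O_1,\dots,O_N$ whose closures avoid $\partial K$. Choose $c_\alpha\in\mathcal C$ with $\|c_\alpha-u_p\|_2<\epsilon$ on $O_\alpha$. The set $\overline O_\alpha\times[0,1]$ is contractible and $R^r\setminus\{0\}$ is connected. Hence there is a homotopy $\Gamma_\alpha(p,t,\sigma)$ in $R^r\setminus\{0\}$ from $\bar v_p(t)$, at $\sigma=0$, to $c_\alpha(t)$, at $\sigma=1$.

Take a partition of unity $\rho_0,\dots,\rho_N$ subordinate to the $O_\alpha$. Divide $[0,1]$ into consecutive intervals $I_\alpha(p)$ of lengths $\rho_\alpha(p)$. Put $v_p=\bar v_p$ on $I_0(p)$, and for $\alpha\ge1$ put

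$$v_p(t)=\Gamma_\alpha\big(p,t,\min\{1,\operatorname{dist}(t,\partial I_\alpha(p))/\delta\}\big),\qquad t\in I_\alpha(p).$$

This is continuous in $(p,t)$ and nowhere zero. It agrees with $\bar v$ for $t=0$ and for $p\in\partial K$.

The transitions take total time at most $2N\delta$, and $v$ is bounded independently of $\delta$. The functions $|u_p|^2$ are uniformly integrable. So, uniformly in $p$,

$$\|v_p-u_p\|_2^2\le(2^j+1)\epsilon^2+o(1)\quad\text{as }\delta\to0 .$$

*Step 3: correction of the end-point.* To avoid creating zeros of the control, we use variations proportional to its modulus. We claim that at a regular $u$ the vectors $F'(u)(|u|h)$, with $h$ continuous and $h(0)=0$, span $T_{q^1}M$.

For a covector $\lambda$ we have $\lambda F'(u)v=\int_0^1\langle\eta,v\rangle dt$, where $\eta$ collects the pairings of the adjoint covector with the vector fields of the system. The system is linear in the control, so $\eta$ is absolutely continuous and $|\dot\eta|\le C|u|$.

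Suppose $\lambda$ annihilates the above vectors. Then $\eta=0$ almost everywhere on $\{u\ne0\}$. Hence $\dot\eta=0$ almost everywhere both on this set and on its complement. The set has positive measure, because the zero control is not regular. So $\eta\equiv0$, and regularity gives $\lambda=0$. This proves the claim.

By compactness of $K$, one finite-dimensional space $W$ of such $h$ serves for all $u_p$. Choose right inverses $R_p:T_{q^1}M\to W$ of $h\mapsto F'(u_p)(|u_p|h)$, continuous in $p$. By the implicit function theorem, for $v$ close to $u_p$ in $L_2$ there is a unique small $y=y(p,v)$ with

$$v^\sharp=v+|v|R_py\in\Lambda_{\rm reg}.$$

The required closeness is uniform in $p$. The solution $y$ is continuous, vanishes for $v=u_p$, and may be assumed to satisfy $\|R_py\|_\infty<1$.

With $v$ from Step 2, the homotopy $\big(e_p,(u_p+s(v_p-u_p))^\sharp\big)$ is fixed on $\partial K$. Its final controls $v_p^\sharp$ belong to $\mathcal C$ and have initial directions $e_p$. They depend continuously on $p$ in the uniform norm. □

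The point now is that $\kappa$ is defined on all of $\Omega$, abnormal curves included. This forces every attaching map to be trivial.

**Theorem 6.2 (Splitting Theorem for Abnormal Curves)** *Let $D$ be a bracket generating distribution of rank $r$, $2\le r<\dim M$, on a connected manifold $M$, and let $q^0,q^1\in M$. Let $\gamma$ run over the nondegenerate abnormal curves from $q^0$ to $q^1$.*

*(a) If every other abnormal curve in $\Omega$ has infinite index, then*

$$\Omega\simeq(S^{r-1}\times P)\ \vee\ \bigvee_\gamma\Sigma L_\gamma ,$$

*with $\Sigma L_\gamma$ attached at $\kappa(\gamma)$. For a curve of corank 1, $\Sigma L_\gamma\simeq S^{\operatorname{ind}\gamma}$.*

*(b) With no assumption on the other abnormal curves, $\Omega\simeq(\Omega\setminus[\gamma])\vee\Sigma L_\gamma$ for each $\gamma$. Moreover, for every $j$ the group $H_j(\Omega)$ contains*

$$H_j(S^{r-1}\times P)\oplus\bigoplus_\gamma\tilde H_j(\Sigma L_\gamma).\qquad\Box$$

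**Proof:** Put $Y=\Omega_{\rm reg}\cup\bigcup_\gamma N_\gamma$, with $N_\gamma$ from Theorem 5.2. By Proposition 6.1 and Lemma 2.1,

$$Y\simeq(S^{r-1}\times P)\vee\bigvee_\gamma\Sigma L_\gamma .$$

In case (a) the closed set $\Omega\setminus Y$ consists of curves of infinite index. So $Y\simeq\Omega$ by Proposition 3.3.

For (b), apply Lemma 2.1 to $\Omega=(\Omega\setminus[\gamma])\cup N_\gamma$. The attaching map takes values in $\Omega_{\rm reg}$ and becomes null-homotopic after composition with $\kappa$. By Proposition 6.1 it is already null-homotopic on a CW approximation of the link. This gives the wedge.

It remains to see that $H_j(Y)\to H_j(\Omega)$ is injective. By excision,

$$H_j(Y,\Omega_{\rm reg})\cong\bigoplus_\gamma H_j(N_\gamma,N_\gamma\setminus[\gamma])\cong\bigoplus_\gamma H_j(\Omega,\Omega\setminus[\gamma]).$$

A class which dies in $\Omega$ has zero image in this sum, so it comes from $H_j(\Omega_{\rm reg})$. That group injects into $H_j(\Omega)$ by Proposition 6.1. □

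In particular, suppose that all abnormal curves in $\Omega$ are nondegenerate of corank 1, and let $\mathcal N_j$ be the set of those of index $j$. Then the Morse inequalities become equalities:

$$H_j(\Omega)\cong H_j(S^{r-1}\times P)\oplus\bigoplus_{\gamma\in\mathcal N_j}\mathbb Z .$$

We apply the theorem to *Engel distributions*, for which $n=4$, $r=2$, $D^2$ has rank 3 and $D^3=TM$. The abnormal curves are the immersed curves tangent to the characteristic line field $\mathcal W\subset D$, defined by $[\mathcal W,D^2]\subset D^2$ (see [9]).

For such a curve $\gamma$, carry the line $D/\mathcal W$ from $\gamma(0)$ to $\gamma(t)$ by the holonomy of $\mathcal W$. Let $\nu(\gamma)$ be the number of $t\in(0,1)$ at which the result is again $D/\mathcal W$.

**Theorem 6.3 (Engel Manifolds)** *For every connected Engel manifold and every pair of points $q^0,q^1$,*

$$\Omega\simeq(S^1\times P)\ \vee\ \bigvee_\gamma S^{\nu(\gamma)},$$

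*where $\gamma$ runs over all characteristic curves from $q^0$ to $q^1$.* □

**Proof:** By the developing map ([9], [11, §2.3]), a tubular neighborhood of $\gamma$ has coordinates $(t,x,y,\zeta)$ with the following properties. The curve $\gamma$ is a segment $0\le t\le\Theta$ of the $t$-axis, $\mathcal W$ is spanned by $\partial_t$, and $D$ is spanned by $\partial_t$ and

$$\cos t\,(\partial_x-\tfrac y2\partial_\zeta)+\sin t\,(\partial_y+\tfrac x2\partial_\zeta).$$

Thus $\nu(\gamma)$ is the number of multiples of $\pi$ in $(0,\Theta)$.

Put $h=x\sin t-y\cos t$, $w=x\cos t+y\sin t$ and $z=hw-2\zeta$. Then $D$ takes the form (5.1):

$$dh=w\,dt,\qquad dz=(w^2-h^2)\,dt .$$

The corank is 1 and the Strong Generalized Legendre Condition holds. The second variation is $\int_0^\Theta(\dot h^2-h^2)\,dt$, on $C^2$ functions with $h=\dot h=0$ at both ends.

These functions are dense in $H_0^1$, so the index is $\nu(\gamma)$. An element of the kernel in $E$ solves $\ddot h+h=0$ with $h(0)=\dot h(0)=0$, so it vanishes. Every abnormal curve is therefore nondegenerate by Definition 5.1(ii), and Theorem 6.2(a) applies. □

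The summands $S^0$ are the rigid curves of Bryant and Hsu. For another example, let $M$ be the projectivized contact bundle of a contact 3-manifold, and let $q^0=q^1$. The characteristic curves go $\mu\ge1$ times around the fibre, in either direction, and have $\nu=\mu-1$. So $\Omega$ has exactly two additional spheres in every dimension.

Finally we show that in higher corank the summand need not be a wedge of spheres.

**Theorem 6.4 (Summands of Higher Corank)** *Let $\beta:R^m\to R^d$ be quadratic. Suppose that $0$ is a regular value of $\beta|_{S^{m-1}}$, with nonempty preimage $V$. For small $\epsilon>0$ consider the distribution on $R^{2m+d+2}$ given by*

$$dy=w\,dt,\qquad dz_0=\big(|w|^2-(1+\epsilon)|y|^2\big)dt,\qquad dz=\beta(y)\,dt,\qquad y,w\in R^m .$$

*It is bracket generating, and the segment $0\le t\le\pi$ of the $t$-axis is a nondegenerate abnormal curve of corank $d+1$ with $L_\gamma\simeq V$. Hence $\Sigma V$ is a wedge summand of the space $\Omega$ of curves joining its ends.* □

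**Proof:** Let $f_0$ be the horizontal lift of $\partial_t$. Its brackets with the $\partial_{w_i}$ produce $\partial_{z_0}$ and the $\partial_{y_i}$. The components of $\beta$ are linearly independent, so the brackets $[\partial_{y_i},[\partial_{y_l},f_0]]$ produce the remaining directions.

The multipliers are $(\lambda_0,\lambda')$, dual to $(z_0,z)$. They all satisfy the Goh Condition, since $b=0$.

Identify $H$ with $H_0^1$ through $w=\dot y$, and write $y=x\sin t+\sum_{\mu\ge2}x_\mu\sin\mu t$. Up to the factor $\pi/2$, the components of $Q$ are

$$Q_0=\sum_{\mu\ge2}(\mu^2-1-\epsilon)|x_\mu|^2-\epsilon|x|^2,\qquad Q'=\beta(x)+\sum_{\mu\ge2}\beta(x_\mu).$$

If $y\ne0$ and $Q_0\le0$, then $x\ne0$ and $|\sum_{\mu\ge2}\beta(x_\mu)|\le C\epsilon|x|^2$.

Suppose that (3.2) occurs, and let $y$ be a weak limit point of the sequence. Since $Q_0$ is a Legendre form and $Q'$ is weakly continuous, we have $y\ne0$, $Q_0(y)\le0$, $Q'(y)=0$ and $\lambda Q(y,\cdot)=0$. Normalize $|x|=1$. Then $|\beta(x)|\le C\epsilon$, so for small $\epsilon$ the map $\beta|_{S^{m-1}}$ is a submersion at $x$.

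The first Fourier mode of the equation $\lambda Q(y,\cdot)=0$ says that $x$ is a critical point of $\lambda'\beta-\lambda_0\epsilon|\cdot|^2$. This forces $\lambda'=0$ and then $\lambda_0=0$, a contradiction. So $Q$ is nondegenerate.

With the normalization $|x|=1$, the link is given by

$$\sum_{\mu\ge2}(\mu^2-1-\epsilon)|x_\mu|^2=\epsilon,\qquad\beta(x)=-\sum_{\mu\ge2}\beta(x_\mu).$$

Over a small ball, $\beta|_{S^{m-1}}$ is a trivial fibration with fibre $V$. So the link is the product of $V$ and a Hilbert sphere. Theorem 6.2(b) completes the proof. □

For instance, take $\beta(\xi,\eta)=(|\xi|^2-|\eta|^2,\ \langle\xi,\eta\rangle)$ on $R^3\times R^3$. Then $V\cong SO(3)$. For the resulting polynomial distribution of rank 7 on $R^{16}$, the regular curves have the weak homotopy type of $S^6$, while $H_2(\Omega)$ contains an element of order 2.
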